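# Second-Order Error Bounds for Low Rank Approximation from Sampled and Quantized Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Achlioptas and McSherry proposed approximating a matrix $A$ by sampling or quantizing its entries independently and returning the best rank $k$ approximation of the result. Their bound on the excess error is linear in the noise level $\nu$. We prove that the excess is in fact quadratic: the squared error exceeds the optimum by $O(\nu^2)$ in the 2-norm and by $O(k\nu^2)$ in the Frobenius norm. This holds for all $k$ at once, with no assumption on the rank or the spectral gaps of $A$, and it reduces the dependence of the sample size on the accuracy from $1/\epsilon^2$ to $1/\epsilon$. For sparse samples we determine the best possible constants in both norms. For square matrices and evenly spread noise we determine the 2-norm error itself, which accounts for the threshold and the non-monotonicity that Achlioptas and McSherry observed and left as an open problem.

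## 1 Introduction

The best rank $k$ approximation $A_k$ of a matrix $A$ is obtained by truncating its singular value decomposition. Iterative methods compute it faster when the matrix has few non-zero entries, or short ones. Achlioptas and McSherry [2] therefore replace $A$ by a sparse or quantized random matrix $\widehat A=A+N$ with independent entries and mean $A$, and return $\widehat A_k$. Their analysis combines an estimate of $\|N\|_2$ with the inequality

$$\|A-\widehat A_k\|_2\le\|A-A_k\|_2+2\|N\|_2 \tag{1}$$

and a counterpart for the Frobenius norm.

Subsequent work on entrywise sampling has concentrated on reducing $\|N\|_2$. The experiments in [2, Section 7.1] suggest that much of the loss lies in (1). They show almost no excess error up to a critical rank, then a slight rise, and then a plateau near $\|N\|_2$. Explaining this behavior is posed there as an open problem.

To see where (1) might be wasteful, consider how a perturbation can make it tight up to a constant.

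**Example.** Let $A=\mathrm{diag}(1+\beta,1)$, $N=\mathrm{diag}(-\beta,\beta)$ and $k=1$. The perturbation exchanges the two singular values, the wrong direction is kept, and the excess error is $\beta=\|N\|_2$.

Here all of $N$ acts within the leading singular subspaces of $A$. Sampling noise cannot do this. Since $A$ has at most $\|A\|_F^2/t^2$ singular values above $t$, the noise restricted to the corresponding subspaces has norm decaying like $1/t$. We show that only this restriction affects the error to first order, even when the singular vectors themselves are unstable.

### 1.1 Statement of Results

Throughout, $A$ is $m\times n$ with $m\le n$ and $n\ge3$. We write $\|\cdot\|$ for the 2-norm, $|x|$ for Euclidean length, and $C,c$ for positive absolute constants. The singular values of $A$ and $\widehat A$, in decreasing order and padded with zeros, are $\sigma_i$ and $\widehat\sigma_i$. Thus $\|A-A_k\|=\sigma_{k+1}$.

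Let $U_{>t}$ and $V_{>t}$ hold the left and right singular vectors of $A$ whose singular values exceed $t$, and define

$$e(t)=\|U_{>t}^TNV_{>t}\|.$$

Our replacement for (1) is deterministic.

**Lemma 1.** *Let $\widehat A=A+N$, let $\beta>0$ satisfy $\|N\|\le\beta$, and put $\Gamma=\sup_{t\ge\beta}t\,e(t)$. For every $k$,*

$$\|A-\widehat A_k\|^2\le\|A-A_k\|^2+20(\beta^2+\Gamma),$$

$$\|A-\widehat A_k\|_F^2\le\|A-A_k\|_F^2+25k(\beta^2+\Gamma).$$

To treat all the schemes together, let $0<p\le1$ and call $\widehat A=A+N$ a **$(\nu,p,\kappa)$-sketch** of $A$ if:

- the $N_{ij}$ are independent, with mean zero, variance at most $\nu^2/n$, and $|N_{ij}|\le\kappa\nu$;
- every row and column of $A$ has squared length at most $p\nu^2$.

Let $b=\max|A_{ij}|$ and $\nu=b\sqrt{n/p}$. The second condition then holds automatically, and each of the following schemes from [2] produces a sketch of every matrix $A$.

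| Scheme | Entry of $\widehat A$ | Parameters |
|---|---|---|
| Quantization | $\pm b$, with mean $A_{ij}$ | $p=1$, $\kappa=2/\sqrt n$ |
| Uniform sampling | $A_{ij}/p$ with probability $p$, else $0$ | $\kappa=1/\sqrt{np}$ |
| Quantized sampling | quantize, then sample uniformly | $\kappa=2/\sqrt{np}$ |
| Non-uniform sampling | $A_{ij}/p_{ij}$ with probability $p_{ij}$, else $0$ | any $\kappa\ge1/\sqrt n$ |

In the last row, $p_{ij}=\max\{pA_{ij}^2/b^2,\ |A_{ij}|/(\kappa\nu)\}$. The choice made in [2] is $\kappa=(8\log n)^{-2}$. Theorems 1–3 of [2], together with (1), give $\|A-\widehat A_k\|\le\sigma_{k+1}+8\nu$.

**Theorem 1.** *Let $\widehat A$ be a $(\nu,p,\kappa)$-sketch of $A$ with $\kappa\le2\min\{(\log n)^{-1/2},(p\log n)^{-2}\}$, and let $1\le u\le\log n$. With probability at least $1-e^{-u}$, for all $k$,*

$$\|A-\widehat A_k\|^2\le\|A-A_k\|^2+C(1+\sqrt{pu})\,\nu^2,$$

$$\|A-\widehat A_k\|_F^2\le\|A-A_k\|_F^2+C(1+\sqrt{pu})\,k\nu^2.$$

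For large $n$, the condition on $\kappa$ covers the three theorems of [2], and it covers uniform sampling for all $p\ge(\log n)/n$. The excess $8\nu$ becomes $O(\nu^2/\sigma_{k+1})$. When $p\le1/\log n$, this holds with probability $1-1/n$.

For small $p$ we can identify the constants.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. Let $\widehat A$ be a $(\nu,p,\kappa)$-sketch of $A$, where $n\ge1/\delta$ and $\kappa\le\delta/\log^2n$. Let $1\le u\le\log n$ and $pu\le\delta$. With probability at least $1-e^{-u}$, for all $k$,*

$$\|A-\widehat A_k\|\le\theta+(1+\epsilon)\frac{\nu^2}{\theta},\qquad\text{where }\theta=\max\{\sigma_{k+1},\nu\},$$

$$\|A-\widehat A_k\|_F^2\le\|A-A_k\|_F^2+(8+\epsilon)k\nu^2.$$

We say that a sequence of sketches is *sparse* if $n\to\infty$, $p\to0$ and $\kappa\log^2n\to0$. It is *flat* if $m=n$ and the variances in every row and every column sum to $(1-o(1))\nu^2$, uniformly. When $p\to0$, quantized sampling of any square matrix is flat, because its variances are $b^2/p-A_{ij}^2$. Define

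$$\varphi(t)=t+\frac1t,\qquad g(t)=\frac{1+\sqrt{4t^2+5}}{2t}\qquad(t\ge1),$$

and set $\varphi(t)=g(t)=2$ for $0\le t\le1$.

**Theorem 3.** *For every sparse, flat sequence of sketches, with probability tending to one and uniformly in $1\le k\le n$,*

$$\|A-\widehat A_k\|=\max\{\sigma_{k+1},\ \nu g(\sigma_k/\nu)\}+o(\nu).$$

This formula exhibits all three features seen in [2]. The function $g$ decreases from $2$ to $1$, with fixed point $\sqrt{1+\sqrt2}\approx1.554$. As long as $\sigma_{k+1}/\nu$ exceeds this value, the excess error is $o(\nu)$. Once the second term takes over, the error *increases* with $k$. When $\sigma_k\le\nu$, it stays at $(2+o(1))\nu$, which is the norm of the noise.

Without flatness, the second-order terms in Theorem 2 do occur, with exactly the stated constants.

**Theorem 4.** *Fix $k\ge1$, $t\ge0$ and $\epsilon>0$. Consider uniform sampling with $p\to0$ and $np/\log^4n\to\infty$. There are $n\times n$ matrices with $\sigma_{k+1}=(t+o(1))\nu$ such that, with probability tending to one,*

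$$\|A-\widehat A_k\|\ge(\varphi(t)-\epsilon)\nu.$$

*For $t=0$ they also satisfy $\|A-\widehat A_k\|_F^2\ge\|A-A_k\|_F^2+(8-\epsilon)k\nu^2$.*

### 1.2 Related Work

Arora, Hazan and Kale [3], Drineas and Zouzias [11], Achlioptas, Karnin and Liberty [1], and Braverman et al. [10] improved the tradeoff between sparsity and $\|N\|$. For general matrices their results give low rank approximations through (1), with a first-order excess. Du, Wang and Singh [12] improved the Frobenius perturbation bound of [2] for positive semidefinite $A$, again in terms of $\|N\|$ alone. Koltchinskii, Lounici and Tsybakov [16] proved a second-order Frobenius bound for soft thresholding of singular values. That estimator need not have rank $k$.

The idea that random noise interacts weakly with a few fixed singular vectors is central to the work of O'Rourke, Vu and Wang [17] on matrices of low rank. Tran, Vishnoi and Vu [18] use a quantity close to our $e(t)$ to bound $\|\widehat A_k-A_k\|$, assuming a spectral gap of at least $4\|N\|$. Lemma 1 needs neither low rank nor a gap.

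The function $\varphi$ describes the phase transition of Baik, Ben Arous and Péché [4], in the form given by Benaych-Georges and Nadakuditi [8]. For signals of fixed rank in white noise, Gavish and Donoho [13] reduce the loss of an estimator to $2\times2$ blocks, and $g$ is what their calculation gives for truncation. Outliers for signals of growing rank are studied in [15], and for isotropic inhomogeneous noise in [6]. Thus the functions $\varphi$ and $g$ are not new. Our contribution is that they govern the approximation error for every input matrix and every $k$: $\varphi$ as the worst case over variance patterns, and $g$ in the flat case.

Our probabilistic tools come from [5, 7, 9]. The bordered matrix in Section 3 is an instance of the linearization method of [14].

### 1.3 Paper Outline

Section 2 proves Lemma 1. Section 3 gives two random matrix estimates and derives Theorem 1. Section 4 proves Theorem 2, and Section 5 proves Theorems 3 and 4. Section 6 compares the resulting sample sizes with earlier ones.

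## 2 Proof of Lemma 1

A bold letter denotes the symmetric dilation
$$\mathbf M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.$$
Its non-zero eigenvalues are the non-zero singular values of $M$, taken with both signs. Put $\mathbf H=\mathbf A+\mathbf N$. Let $P_t$ project onto the eigenvectors of $\mathbf A$ whose eigenvalues exceed $t$ in absolute value. Then $e(t)=\|P_t\mathbf NP_t\|$. We also write $\alpha(t)=\|\mathbf NP_t\|$. Both quantities are non-increasing in $t$ and at most $\|N\|$.

Let $f_\tau(\lambda)=\lambda$ for $0\le\lambda\le\tau$, and $f_\tau(\lambda)=0$ otherwise. If $\tau\ge\widehat\sigma_{k+1}$, the dilation of $\widehat A-\widehat A_k$ is at most $f_\tau(\mathbf H)$ in the semidefinite order. Hence

$$\|A-\widehat A_k\|\le\lambda_{\max}\big(f_\tau(\mathbf H)-\mathbf N\big). \tag{2}$$

The triangle inequality bounds the right side by $\tau+\|N\|$. The next lemma replaces $\|N\|$ by its restriction to the leading subspaces.

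**Lemma 2.** *If $\tau>0$ and $\tau\ge\max\{\widehat\sigma_{k+1},4\|N\|\}$, then $\|A-\widehat A_k\|\le\tau+e(\tau/4)$.*

*Proof.* Let $P=P_{\tau/4}$, let $w$ be a unit vector, and put $y=(I-P)w$. Since $\langle w,\mathbf Ay\rangle=\langle y,\mathbf Ay\rangle$,

$$\langle w,\mathbf Nw\rangle=\langle Pw,\mathbf NPw\rangle+2\langle w,\mathbf Hy\rangle-\langle y,\mathbf Hy\rangle-\langle y,\mathbf Ay\rangle.$$

Add $2\tau(|y|^2-\langle w,y\rangle)$, which is zero, and expand in an eigenbasis of $\mathbf H$ with eigenvalues $\lambda_i$. This gives

$$\langle w,(\tau-f_\tau(\mathbf H)+\mathbf N)w\rangle\ge-e(\tau/4)-\frac\tau4|y|^2+\sum_iq_i, \tag{3}$$

where

$$q_i=(\tau-f_\tau(\lambda_i))w_i^2+2(\lambda_i-\tau)w_iy_i+(2\tau-\lambda_i)y_i^2.$$

If $0\le\lambda_i\le\tau$, then $q_i=(\tau-\lambda_i)(w_i-y_i)^2+\tau y_i^2$. Otherwise, minimizing over $w_i$ gives $q_i\ge(\tau+\lambda_i-\lambda_i^2/\tau)y_i^2$. In both cases $q_i\ge(\tau-|\lambda_i|-\lambda_i^2/\tau)y_i^2$.

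Now $|\mathbf Hy|\le|\mathbf Ay|+|\mathbf Ny|\le\tau|y|/2$. By Cauchy–Schwarz, $\sum q_i\ge(\tau-\tau/2-\tau/4)|y|^2$. The right side of (3) is therefore at least $-e(\tau/4)$, and (2) completes the proof. □

Next we control the singular values and vectors of $\widehat A$.

**Lemma 3.** *Let $t>0$.*

*(a) If $\sigma_{k+1}>t+\|N\|$, then*
$$\widehat\sigma_{k+1}\le\sigma_{k+1}+e(t)+\frac{\alpha(t)^2}{\sigma_{k+1}-t-\|N\|}.$$

*(b) If $\sigma_i>t$, then $\sigma_i^2-\widehat\sigma_i^2\le2\sigma_ie(t)$.*

*(c) If $x$ is a unit vector and $z=|(I-P_t)x|$, then*
$$\langle x,\mathbf Nx\rangle\le e(t)+2\alpha(t)z+\|N\|z^2.$$
*If also $\mathbf Hx=\lambda x$ with $\lambda>t+\|N\|$, then $z\le\alpha(t)/(\lambda-t-\|N\|)$.*

*Proof.* The first assertion in (c) follows by splitting $x$ along $P_t$. For the second, the identity $(\lambda-\mathbf A)(I-P_t)x=(I-P_t)\mathbf Nx$ gives $(\lambda-t)z\le\alpha(t)+\|N\|z$.

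For (a), use $\widehat\sigma_{k+1}\le\|(A-A_k)+N\|$. At a unit vector $x$, the quadratic form of the dilation of $A-A_k$ is at most $\sigma_{k+1}(1-z^2)+tz^2$. Add the bound in (c) and maximize over $z$.

For (b), the quadratic form of $\mathbf H$ is at least $\sigma_i-e(t)$ on unit vectors in the span of the top $i$ eigenvectors of $\mathbf A$. Thus $\widehat\sigma_i\ge\sigma_i-e(t)$. Finally, $\sigma_i^2-\widehat\sigma_i^2\le2\sigma_i(\sigma_i-\widehat\sigma_i)$. □

*Proof of Lemma 1.* Write $\theta=\sigma_{k+1}$. If $\theta\le4\beta$, squaring (1) gives the first bound. Otherwise, put $e_0=e(\theta/4)\le\min\{\beta,4\Gamma/\theta\}$. Lemma 3(a) with $t=\theta/2$ shows that $\tau=\theta+e_0+4\beta^2/\theta$ is admissible in Lemma 2. Hence

$$\|A-\widehat A_k\|^2\le(\theta+2e_0+4\beta^2/\theta)^2\le\theta^2+16\Gamma+17\beta^2.$$

For the Frobenius norm, let $x_i=(\widehat u_i,\widehat v_i)/\sqrt2$ be formed from the $i$th singular pair of $\widehat A$, so that $\mathbf Hx_i=\widehat\sigma_ix_i$. Expanding the square gives

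$$\|A-\widehat A_k\|_F^2-\|A-A_k\|_F^2=\sum_{i\le k}\Big(\sigma_i^2-\widehat\sigma_i^2+2\widehat\sigma_i\langle x_i,\mathbf Nx_i\rangle\Big). \tag{4}$$

If $\sigma_i\le\beta$, then $\sigma_i^2-\widehat\sigma_i^2\le\beta^2$. Otherwise, Lemma 3(b) with $t\uparrow\sigma_i$ bounds this difference by $2\Gamma$.

If $\widehat\sigma_i\le4\beta$, then $\widehat\sigma_i\langle x_i,\mathbf Nx_i\rangle\le4\beta^2$. Otherwise, Lemma 3(c) with $t=\widehat\sigma_i/2$ gives $z\le4\beta/\widehat\sigma_i\le1$, and the same product is at most $2\Gamma+12\beta^2$. Each summand in (4) is thus at most $25(\beta^2+\Gamma)$. □

## 3 Random Matrices

We use two published results. The first is a form of [7, Corollary 3.12 and Remark 3.13], applied to the dilation.

**Fact 1.** *Let $N$ be $m\times n$, $m\le n$, with independent mean-zero entries bounded by $K$. Suppose the variances in each row and column sum to at most $\nu^2$. Then $\Pr[\|N\|\ge3\nu+t]\le2n\exp(-ct^2/K^2)$ for all $t\ge0$.*

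For the second, let $X=Z_0+\sum_aZ_a$ be a symmetric $d\times d$ matrix, $d\ge2$. Here $Z_0$ is fixed, and the other $Z_a$ are independent symmetric matrices with mean zero and $\|Z_a\|\le R$. Put $\varsigma^2=\|\mathbb E(X-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Write the Gaussian matrix with the same mean and covariance as $Z_0+\sum g_aB_a$. The *free model* of $X$ is $X_{\rm free}=Z_0\otimes1+\sum B_a\otimes s_a$, where the $s_a$ are free standard semicircular variables.

**Fact 2** ([9, Section 2.3.2], building on [5]). *We have $\|X_{\rm free}-Z_0\otimes1\|\le2\varsigma$. For $h\ge0$, with probability at least $1-2de^{-h}$, every eigenvalue of $X$ is within*

$$C\Big(v^{1/2}\varsigma^{1/2}(\log d)^{3/4}+vh^{1/2}+R^{1/3}\varsigma^{2/3}h^{2/3}+Rh\Big)$$

*of the spectrum of $X_{\rm free}$.*

In Sections 3–5 we rescale so that $\nu=1$. Then $\mathbf N$, and every compression of it, has $v\le\sqrt{2/n}$.

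Define $\Phi(Y)=\mathbb E[\mathbf NY\mathbf N]$. This map is positive, takes diagonal matrices to diagonal matrices, and satisfies $\Phi(I)\preceq I$. If $Y\succeq0$, the diagonal entries of $\Phi(Y)$ are at most $\operatorname{tr}Y/n$, and its off-diagonal part has Frobenius norm at most $\|Y\|_F/n$. Therefore

$$\|\Phi(Y)\|\le2\operatorname{tr}Y/n. \tag{5}$$

We first establish the decay of $e(t)$.

**Lemma 4.** *For $1\le u\le\log n$, with probability at least $1-e^{-u}/2$,*

$$\sup_{t\ge1}t\,e(t)\le C\Big(\sqrt{pu}+(\kappa p^2\log^2n)^{1/3}+\kappa p\log n\Big).$$

*Proof.* Let $t_j=2^{-j}\sqrt{pn}$. Since $\|A\|_F^2\le pn$, we have $P_{t_0}=0$ and $\operatorname{rank}P_{t_j}\le2\cdot4^j$. For $t_j\le t<t_{j-1}$ we have $t\,e(t)\le2t_je(t_j)$. It thus suffices to bound $t_je(t_j)$ for those $j\ge1$ with $t_j\ge1/2$ and $P_{t_j}\ne0$. All of these satisfy $j=O(\log n)$.

Let the columns of $Q$ be an orthonormal basis for the range of $P_{t_j}$, and put $X=Q^T\mathbf NQ$. Because $t_j^2P_{t_j}\preceq\mathbf A^2$, each row of $Q$ has squared length at most $p/t_j^2$. Together with (5), this gives

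$$\varsigma\le\frac{2\sqrt p}{t_j},\qquad v\le2^{-j}\frac{\sqrt{2p}}{t_j},\qquad R\le\frac{2\kappa p}{t_j^2}\le\frac{4\kappa p}{t_j}.$$

Apply Fact 2 with $h=u+5j=O(\log n)$. It yields

$$t_j\|X\|\le C\Big(\sqrt p\,\big(1+2^{-j/2}j^{3/4}+2^{-j}\sqrt{u+5j}\big)+(\kappa p^2\log^2n)^{1/3}+\kappa p\log n\Big).$$

The failure probabilities sum to at most $\sum_{j\ge1}4^{j+1}e^{-u-5j}<e^{-u}/2$. □

*Proof of Theorem 1.* By Fact 1, $\|N\|\le\beta$ for an absolute constant $\beta\ge1$, except with probability $1/(2n)\le e^{-u}/2$. The condition on $\kappa$ implies $\kappa p^2\log^2n\le2$ and $\kappa p\log n\le2$. Lemma 4 gives $\Gamma\le C(1+\sqrt{pu})$, and Lemma 1 applies. □

The sharp constants require a description of functions of $\mathbf N$ on a small subspace. Let $\mathrm{Cat}_j$ be the $j$th Catalan number, which is the $2j$th moment of the semicircle law $\mu_{\rm sc}$ on $[-2,2]$.

**Lemma 5.** *There are symmetric probability measures $\mu_1,\dots,\mu_{m+n}$ on $[-2,2]$, determined by the variances of $N$, with the following properties.*

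*(a) For $j\ge1$, $\int x^{2j}d\mu_i\le\mathrm{Cat}_j\int x^2d\mu_i\le\mathrm{Cat}_j$. Along a flat sequence, $\mu_i\to\mu_{\rm sc}$ weakly, uniformly in $i$.*

*(b) Put $D_f=\operatorname{diag}(\int f\,d\mu_i)$. For every compact $\mathcal F\subset C[-3,3]$ and $\xi\in(0,1)$ there is a $\delta>0$ such that the following holds. If $n\ge1/\delta$, $\kappa\le\delta/\log^2n$, and $P$ is a fixed orthogonal projection of rank at most $\delta n$, then with probability at least $1-n^{-2}$,*

$$\|N\|\le2+\xi\qquad\text{and}\qquad\|P(f(\mathbf N)-D_f)P\|\le\xi\quad\text{for all }f\in\mathcal F.$$

*Proof.* Realize $s_a=\ell_a+\ell_a^*$ by creation operators on the full Fock space with vacuum $\Omega$. These satisfy $\ell_a^*\ell_{a'}=\delta_{aa'}$ and $\ell_a^*\Omega=0$. Then $\mathbf N_{\rm free}=L+L^*$, where $L=\sum B_a\otimes\ell_a$. Identifying a matrix $Y$ with $Y\otimes1$, we have

$$L^*YL=\Phi(Y). \tag{6}$$

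In particular, $\|L\|\le1$. Let $\mu_i$ be the spectral measure of $L+L^*$ at the $i$th coordinate vector tensored with $\Omega$.

Expand a power of $L+L^*$ into words, and reduce each word by (6) as far as possible. There are two outcomes.

- The word reduces to a non-negative diagonal contraction. This happens for no word of odd length and for $\mathrm{Cat}_j$ words of length $2j$. For $j\ge1$ the result is $\Phi(Y_1)Y_2$, with diagonal $0\preceq Y_1,Y_2\preceq I$, and so it is at most $\Phi(I)$. If $\Phi(I)\succeq\rho I$, induction shows that it is at least $\rho^jI$.
- Some factors $L$ or $L^*$ remain. The reduced word is then a product of contractions that begins with $YL$ or ends with $L^*Y$, for a diagonal contraction $Y$. Its vacuum expectation is zero.

This proves (a).

For (b), write $P=QQ^T$, where $Q$ has $r$ orthonormal columns. By (5) and (6),
$$\|Q^TYL\|^2=\|\Phi(YPY)\|\le2r/n$$
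for every diagonal contraction $Y$. Thus every word of the second kind has compression of norm at most $\sqrt{2r/n}$. Fix $z\ge4$, and let $D=D_f$ for $f(x)=1/(z-x)$. Summing the geometric series gives

$$\|Q^T((z-\mathbf N_{\rm free})^{-1}-D)Q\|\le\sqrt{2r/n}. \tag{7}$$

To transfer (7) to $\mathbf N$, fix $\zeta\in(0,1)$ and consider

$$X(s)=\begin{pmatrix}z-\mathbf N&Q\\Q^T&Q^TDQ+s\end{pmatrix},\qquad\zeta\le|s|\le2.$$

For small $\delta$, the Schur complement of the upper left block of $X(s)_{\rm free}$ is within $\zeta/2$ of $sI$, by (7). Block inversion then gives $\|X(s)_{\rm free}^{-1}\|\le C/\zeta$.

The matrices $X(s)$ have $\varsigma\le1$, $v\le\sqrt{2/n}$, $R\le\kappa$ and dimension at most $4n$. With $h=4\log n$, the distance in Fact 2 tends to zero with $\delta$, and the failure probability is at most $8n^{-3}$. Apply Fact 2 to $\mathbf N$, and to $X(s)$ for $s$ in a grid whose spacing is a small multiple of $\zeta$. Since $X(s)$ is 1-Lipschitz in $s$, we conclude that $\|N\|\le2+\xi$ and that every $X(s)$ with $\zeta\le|s|\le2$ is invertible.

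Taking Schur complements again, $Q^T((z-\mathbf N)^{-1}-D)Q$ has no eigenvalue with absolute value in $[\zeta,2]$. Its norm is at most $2$, and hence at most $\zeta$.

Finally, the functions $1/(z-x)$ with $z\ge4$ span a dense subspace of $C[-3,3]$, because a signed measure annihilating them has all moments zero. The linear map $f\mapsto P(f(\mathbf N)-D_f)P$ has norm at most $2$. By compactness of $\mathcal F$, finitely many values of $z$ and one sufficiently small $\zeta$ give (b). The number of applications of Fact 2 depends only on $\mathcal F$ and $\xi$, so the total failure probability is at most $n^{-2}$ for small $\delta$. □

## 4 Sharp Constants

Lemma 2 requires $\tau\ge4\|N\|$. Theorem 2 needs a substitute that remains valid as $\tau$ approaches $\|N\|$. The next lemma reduces this to a condition on one rational function of the noise. Put

$$q(x)=8-15x+9x^2,\qquad\psi(x)=\frac{8+9x}{q(x)}-\frac1{1+x}.$$

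The polynomial $q$ is positive on the real line.

**Lemma 6.** *Let $H=B+Z$ with $B,Z$ symmetric and $\|Z\|<1$. Let $P$ be an orthogonal projection with $B=PBP$, and suppose $P\psi(Z)P\succeq-\eta P$ for some $\eta\ge0$. Then $f_1(H)-Z\preceq(1+2\eta)I$.*

*Proof.* Let $\mathcal D$ be the spectral subspace of $H$ for $(0,1]$, and let $H^{-1}$ denote the inverse on $\mathcal D$. Given $x\in\mathcal D$, write $x=(I+H)y$ with $y\in\mathcal D$, and put $a=By$. Then $Pa=a$ and $x=(I+Z)y+a$. Expanding both quadratic forms,

$$\Delta:=\langle x,H^{-1}x\rangle-\langle x,(I+Z)^{-1}x\rangle=\langle y,(I+H^{-1})y\rangle-\langle y,a\rangle-\langle a,(I+Z)^{-1}a\rangle.$$

For $0<\lambda\le1$,

$$1+\frac1\lambda-q(\lambda)=\frac{(1-\lambda)(1-3\lambda)^2}{\lambda}\ge0.$$

We may therefore bound $I+H^{-1}$ below by $q(H)$. Substituting $Hy=Zy+a$ gives

$$\Delta\ge\langle y,q(Z)y\rangle+2\langle y,(9Z-8)a\rangle+9|a|^2-\langle a,(I+Z)^{-1}a\rangle.$$

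Minimize the right side over all vectors $y$, keeping $a$ fixed. Since $9q(\lambda)-(9\lambda-8)^2=8+9\lambda$, the result is

$$\Delta\ge\langle a,\psi(Z)a\rangle\ge-\eta|a|^2.$$

Moreover, $|a|^2=|(H-Z)y|^2\le4|y|^2\le\langle x,H^{-1}x\rangle$, because $(1+\lambda)^2/\lambda\ge4$. Hence

$$\langle x,(I+Z)^{-1}x\rangle\le(1+\eta)\langle x,H^{-1}x\rangle\qquad(x\in\mathcal D).$$

For arbitrary $w$, take $x=f_1(H)w$, so that $\langle x,H^{-1}x\rangle=\langle w,x\rangle$. By Cauchy–Schwarz,

$$\langle w,x\rangle^2\le\langle w,(I+Z)w\rangle\,(1+\eta)\langle w,x\rangle.$$

Thus $f_1(H)\preceq(1+\eta)(I+Z)$, which implies the claim. □

The condition on $\psi$ holds in the free model, whatever the pattern of variances.

**Lemma 7.** *For every $\tau>2$ and every $i$, $\int\psi(x/\tau)\,d\mu_i\ge0$.*

*Proof.* For $|x|<1$ and $y=x^2$,

$$\frac{\psi(x)+\psi(-x)}2=y\left(\frac{288-81y}{64-81y+81y^2}-\frac1{1-y}\right).$$

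The first fraction is at least $(9-3y^2)/2$ on $[0,1]$. Indeed, clearing denominators reduces this to $y\,[30+(1-y)(537-243y^2)]\ge0$.

Let $m_{2j}=\int(x/\tau)^{2j}d\mu_i$. Lemma 5(a) gives $m_{2j}\le4^{1-j}\mathrm{Cat}_j\,m_2$. Using the symmetry of $\mu_i$ and the identity $\sum_{j\ge1}4^{1-j}\mathrm{Cat}_j=4$, we obtain

$$\int\psi(x/\tau)\,d\mu_i\ge\frac92m_2-\frac32m_6-\sum_{j\ge1}m_{2j}\ge\Big(\frac92-\frac{15}{32}-4\Big)m_2\ge0.\qquad\square$$

*Proof of Theorem 2.* Set $M=30/\epsilon$ and $\eta=\epsilon/(20M^2)$. For a small $\gamma\in(0,\eta/4]$, we move the singular values of $A$ that are at most $\gamma$ into the noise:

$$P=P_\gamma,\qquad\mathbf A'=P\mathbf A,\qquad\mathbf N'=\mathbf H-\mathbf A'. \tag{8}$$

Then $\|\mathbf N'-\mathbf N\|\le\gamma$, $P\mathbf N'P=P\mathbf NP$, and $\operatorname{rank}P\le2pn/\gamma^2$. We claim that $\gamma$ and $\delta$ can be chosen so that the following hold with probability at least $1-e^{-u}$:

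1. $\|\mathbf N\|,\|\mathbf N'\|\le2+\eta/2$, $\ e(\gamma)\le\eta$, and $\alpha(\gamma)^2\le1+\eta$.
2. $\mathbf N'\preceq t(I-P)+(1/t+\eta)I$ for all $1\le t\le M$.
3. $P\psi(\mathbf N'/\tau)P\succeq-\eta P$ for all $2+\eta\le\tau\le M+2$.
4. $t\,e(t)\le\eta$ for all $t\ge1$.

Property 4 follows from Lemma 4. For the others, let $\mathcal F$ consist of $x$, $x^2$, $(\tau-x)^{-1}$ and $\psi(x/\tau)$, for $2+\eta\le\tau\le M+2$. Define these functions on $|x|\le2+\eta/2$ and extend them by constants to $[-3,3]$. This family is compact.

Fix a small tolerance $\xi\le\eta/4$. By polynomial approximation, we can choose $\gamma$ so that $\|f(Y)-f(Y')\|\le\xi$ for all $f\in\mathcal F$ and all symmetric $Y,Y'$ of norm at most $3$ with $\|Y-Y'\|\le\gamma$. Since $p\le\delta$, Lemma 5(b) applies to $P$ once $\delta$ is small. This gives property 1 and, with Lemma 7, property 3.

For property 2, let $G(\tau)=\int(\tau-x)^{-1}d\mu_{\rm sc}$. This function is strictly decreasing on $[2,\infty)$, and $G(t+1/t)=1/t$ for $t\ge1$. Lemma 5(a) gives $\int(\tau-x)^{-1}d\mu_i\le G(\tau)$. If $\xi$ was chosen small enough in terms of $M$ and $\eta$, then for $\tau=t+1/t+\eta$,

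$$P(\tau-\mathbf N')^{-1}P\preceq(G(\tau)+2\xi)P\preceq P/t.$$

Equivalently, $tP\preceq\tau-\mathbf N'$, which is property 2. The rest of the proof is deterministic.

**The 2-norm.** Let $k\ge0$ and $\theta=\max\{\sigma_{k+1},1\}$. Suppose first that $\theta\le M$. The dilation of $A'-A'_k$ is at most $\theta P$, so property 2 gives

$$\widehat\sigma_{k+1}\le\|\widehat A-A'_k\|\le\tau:=\theta+1/\theta+\eta.$$

Apply Lemma 6 to $\mathbf A'/\tau$ and $\mathbf N'/\tau$. By (2),

$$\|A-\widehat A_k\|\le(1+2\eta)\tau+\gamma\le\theta+1/\theta+3M\eta\le\theta+(1+\epsilon)/\theta.$$

If $\theta>M$, take $t=\epsilon\theta/10>3$ in Lemma 3(a). Properties 1 and 4 give

$$\widehat\sigma_{k+1}\le\tau:=\theta+\frac{10\eta}{\epsilon\theta}+\frac{1+\eta}{(1-\epsilon/5)\theta}.$$

Lemma 2 bounds the error by $\tau+4\eta/\theta\le\theta+(1+\epsilon)/\theta$. In both cases we have also shown that

$$\widehat\sigma_{k+1}\le\varphi(\sigma_{k+1})+\epsilon. \tag{9}$$

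**The Frobenius norm.** We bound each summand in (4). First, $\sigma_i^2-\widehat\sigma_i^2\le2\eta$. This is immediate if $\sigma_i\le\gamma$. Otherwise it follows from Lemma 3(b), with $t=\gamma$ when $\sigma_i\le1$ and with $t\uparrow\sigma_i$ when $\sigma_i>1$.

It remains to show that $\lambda\langle x,\mathbf Nx\rangle\le4+5M\eta$ for every unit eigenvector $x$ of $\mathbf H$ with eigenvalue $\lambda\ge0$. For $\lambda\le2$, property 1 suffices. For $\lambda>M$, Lemma 3(c) with $t=\lambda/10\ge\|N\|$ gives

$$\lambda\langle x,\mathbf Nx\rangle\le10\eta+3(1+\eta)<4.$$

For $2<\lambda\le M$, put $y=(I-P)x$ and $\omega=\langle x,\mathbf N'x\rangle$. Since $\mathbf A'y=0$, we have $\langle y,\mathbf N'x\rangle=\lambda|y|^2$. Consequently,

$$\omega=\langle Px,\mathbf N'Px\rangle+2\lambda|y|^2-\langle y,\mathbf N'y\rangle\ge2(\lambda-1)|y|^2-2\eta.$$

Property 2 with $t=\lambda-1$ now gives

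$$\omega\le(\lambda-1)|y|^2+\frac1{\lambda-1}+\eta\le\frac\omega2+\frac1{\lambda-1}+2\eta.$$

Hence $\lambda\langle x,\mathbf Nx\rangle\le\lambda(\omega+\gamma)\le2\lambda/(\lambda-1)+5M\eta\le4+5M\eta$. Each summand in (4) is at most $8+(10M+2)\eta\le8+\epsilon$. □

## 5 The Threshold Phenomenon

*Proof of Theorem 3.* Write $X\approx Y$ when $\|X-Y\|\to0$. Use the decomposition (8), with $\gamma\to0$ so slowly that $r=\operatorname{rank}P=o(n)$. Fix also any projection $P^+$ of rank $r+\lceil\sqrt n\rceil$.

By Lemma 5 and a diagonal argument, there are events of probability tending to one on which Theorem 2 and (9) hold with $\epsilon=o(1)$, $\|\mathbf N'\|\le2+o(1)$, and

$$Pf(\mathbf N')P\approx\Big(\int f\,d\mu_{\rm sc}\Big)P\qquad\text{for every continuous }f. \tag{10}$$

We may require (10) for $P^+$ as well. Taking $f\ge0$ supported near $2$ then shows that $\mathbf N'$ has at least $r+\sqrt n$ eigenvalues above $2-o(1)$. Since $A'$ has rank $r/2$, Weyl's inequalities give

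$$\widehat\sigma_i\ge2-o(1)\qquad(i\le r/2+\sqrt n). \tag{11}$$

It suffices to prove the formula along an arbitrary sequence of outcomes in these events and an arbitrary sequence $k=k(n)$. Passing to subsequences, assume that $\sigma_k\to\theta$ and $\sigma_{k+1}\to\theta'$ in $[0,\infty]$. We set $\varphi(\infty)=\infty$ and $g(\infty)=1$. The error is always at least $\sigma_{k+1}$, so Theorem 2 settles the case $\theta'=\infty$. Assume $\theta'<\infty$.

Define $U_0=I$, $U_1=\mathbf N'$ and $U_{j+1}=\mathbf N'U_j-U_{j-1}$. These are the orthonormal Chebyshev polynomials of $\mu_{\rm sc}$, evaluated at $\mathbf N'$. By (10) and their generating function,

$$PU_iU_jP\approx\delta_{ij}P,\qquad(s+1/s-\mathbf N')^{-1}=\sum_{j\ge0}s^{j+1}U_j. \tag{12}$$

For fixed $s_0<1$, the series converges absolutely and uniformly over $0<|s|\le s_0$ and large $n$. We may thus apply the first relation term by term in the series below.

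**Step 1: Strong directions are retained.** Fix $t>1$ and $0<\lambda_0<\varphi(t)$. Let $T$ be the spectral projection of $\mathbf H$ for $[-\lambda_0,\lambda_0]$. Let $\Theta=\mathbf AP_t$, with inverses taken on the range of $P_t$, and put

$$W=\sum_{j\ge0}U_j\Theta^{-j}P_t,\qquad Y=\Theta+\Theta^{-1}.$$

By (12), $W$ is bounded, $PW\approx P_t$, and $WY-\mathbf N'W=\mathbf A'P_t$. Therefore

$$WY-\mathbf HW=\mathbf A'(P_t-PW).$$

The matrix $T\mathbf A'=T\mathbf H-T\mathbf N'$ is bounded, so $TWY\approx\mathbf HTW$. Multiplying by $Y^{-1}$ gives $\|TW\|\le(\lambda_0/\varphi(t))\|TW\|+o(1)$. Hence

$$TW\approx0. \tag{13}$$

Since $PW\approx P_t$, it follows that $\operatorname{rank}(I-T)\ge\operatorname{rank}P_t$ for large $n$. If $\theta>1$, let $t\uparrow\theta$ and $\lambda_0\uparrow\varphi(t)$. Together with (9), this shows that

$$\widehat\sigma_k\to\varphi(\theta). \tag{14}$$

Let $V$ hold the $2k$ eigenvectors of $\mathbf H$ retained in $\widehat A_k$, with diagonal eigenvalue matrix $\Lambda$. Then $E=\mathbf A'-V\Lambda V^T$ differs by $o(1)$ from the dilation of $A-\widehat A_k$. We claim that

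$$Pa=a,\quad V^Ta=0,\quad|a|\le1\quad\Longrightarrow\quad|\langle a,\mathbf A'a\rangle|\le\max\{\theta',1\}+o(1). \tag{15}$$

To see this, take any $t>\max\{\theta',1\}$ and $\varphi(\theta')<\lambda_0<\varphi(t)$. By (9), $Ta=a$ for large $n$. Thus $\mathbf A'a$ is bounded, and (13) gives $P_ta\approx W^Ta=W^TTa\approx0$. Hence $|\langle a,\mathbf A'a\rangle|\le t+o(1)$, which proves (15).

**Step 2: The case $\theta>1$.** By (14), we can write $\Lambda=S+S^{-1}$ with $S$ diagonal and $\|S\|\to1/\theta$. Put

$$Z=\mathbf A'VS,\qquad R=PV,\qquad O=(I-P)VS^{-1}.$$

Then $V=R+OS$ and $R^TO=0$. The matrix $Z=V(I+S^2)-\mathbf N'VS$ is bounded, and $PZ=Z$. The eigenvector equation and (12) give $V=\sum_{j\ge0}U_jZS^j$. Applying (12) to this expansion yields

$$(R-Z)S^{-1}\approx0,\qquad I=V^TV\approx\sum_{j\ge0}S^jZ^TZS^j\approx O^TO.$$

Multiplying the middle relation by $S$ on both sides and subtracting gives $Z^TZ\approx I-S^2$. With $K=(I-S^2)^{1/2}$, the matrix $F=(RK^{-1},\,O)$ therefore satisfies $F^TF\approx I$.

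Since $\mathbf A'O=0$ and $V^TO=SO^TO$,

$$EO\approx-V(I+S^2),\qquad EV=ZS^{-1}-V\Lambda\approx-RS-O(I+S^2).$$

Substituting $R=V-OS$, we obtain

$$EF\approx F\begin{pmatrix}S^3&-(I+S^2)K\\-(I+S^2)K&-S(I+S^2)\end{pmatrix}.$$

The matrix on the right splits into $2\times2$ blocks. The block for a diagonal entry $s$ of $S$ has trace $-s$ and determinant $-(1+s^2)$. Its norm is

$$\frac{|s|+\sqrt{4+5s^2}}2=g(1/|s|).$$

So the range of $F$ is invariant under $E$ up to $o(1)$, and the norm of $E$ on it tends to $g(\theta)$.

If a unit vector $w$ is orthogonal to that range, then $V^Tw=0$ and $V^TPw=R^Tw=0$. Thus $\langle w,Ew\rangle=\langle Pw,\mathbf A'Pw\rangle$, and (15) applies. Since $E$ is symmetric and $g\ge1$,

$$g(\theta)-o(1)\le\|E\|\le\max\{g(\theta),\theta'\}+o(1).$$

The lower bound $\sigma_{k+1}$ completes this case.

**Step 3: The case $\theta\le1$.** Theorem 2 gives the upper bound $2+o(1)$. Let $i$ be the smaller of $k$ and the first index at which the singular value of $A$ is at most $1$. Then $i\le r/2+1$ and $\sigma_i\le1+o(1)$. By (9) and (11), $\widehat\sigma_i\to2$.

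Let $x$ be the corresponding unit eigenvector of $\mathbf H$, and put $a=\mathbf A'x\approx(2-\mathbf N')x$. For each fixed $h>0$, (10) gives

$$|a|^2\int\frac{d\mu_{\rm sc}(y)}{(2-y)^2+h}=\big\langle a,((2-\mathbf N')^2+h)^{-1}a\big\rangle+o(1)\le1+o(1).$$

The integral diverges as $h\downarrow0$, so $|a|\to0$. Hence $\langle x,Ex\rangle=\langle x,a\rangle-\widehat\sigma_i\to-2$, which is the required lower bound. □

### 5.1 Optimality of the Constants

Noise inflates singular values, and it need not inflate all of them equally. We place a noisy block next to a nearly noiseless one, so that truncation prefers the wrong block.

*Proof of Theorem 4.* Take $b=\sqrt{p/n}$, so that $\nu=1$. Let $d=\lceil n(np)^{-1/4}\rceil=o(n)$ and $n_1=n-kd$. Write $J_d$ for the $d\times d$ all-ones matrix.

Quantize $(t/n_1)J_{n_1}$ to the values $\pm b$, which is possible because $nb\to\infty$. By Fact 1, some outcome $B$ satisfies

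$$\|B-(t/n_1)J_{n_1}\|\le4\sqrt p=o(1).$$

Fix $y$ with $\max\{t,\varphi(t)-\epsilon/5\}<y<\varphi(t)$, and let $D$ be the direct sum of $k$ copies of $(y/d)J_d$. Its entries are $o(b)$. The matrix $A=B\oplus D$ thus has largest entry $b$ in absolute value, $k$ singular values equal to $y$, and $\sigma_{k+1}=t+o(1)$.

Since $dp\ge(np)^{3/4}\gg\log n$, Fact 1 gives $\|\widehat D-D\|=o(1)$ with probability tending to one. The sampled matrices $\widehat B$ form a sparse, flat sequence with noise level $1-o(1)$. By (9), (11) and (14), $\|\widehat B\|\to\varphi(t)>y$ in probability.

The top singular pair of $\widehat A$ therefore lies in the first block. The second diagonal block of $\widehat A_k$ has rank at most $k-1$, and so $\|A-\widehat A_k\|\ge y$.

If $t=0$, then (11) shows that the top $k$ singular values of $\widehat B$ all tend to $2$. Thus $\widehat A_k=\widehat B_k\oplus0$, whereas $A_k=0\oplus D$. Since $\|B\|=o(1)$,

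$$\|A-\widehat A_k\|_F^2-\|A-A_k\|_F^2=ky^2+\|\widehat B_k\|_F^2-2\operatorname{tr}(B^T\widehat B_k)=k(y^2+4-o(1)).$$

This exceeds $(8-\epsilon)k$ for large $n$. □

## 6 Comparison with Related Work

Consider non-uniform sampling with $p=sb^2/\|A\|_F^2\le1$. It retains at most $s+m/\kappa^2$ entries in expectation and has $\nu^2=n\|A\|_F^2/s$. We have not changed the distribution, so the one-pass implementation of [2] still applies. The following values of $s$ suffice for any fixed success probability.

| Guarantee | Analysis of [2] | Theorem 1 |
|---|---|---|
| 2-norm error at most $(1+\epsilon)\sigma_{k+1}$ | $O\big(n\lVert A\rVert_F^2/(\epsilon^2\sigma_{k+1}^2)\big)$ | $O\big(n\lVert A\rVert_F^2/(\epsilon\,\sigma_{k+1}^2)\big)$ |
| Squared Frobenius error within $\epsilon\lVert A\rVert_F^2$ of optimal | $O(nk/\epsilon^2)$ | $O(nk/\epsilon)$ |

Similarly, uniform sampling reads $O(nk/\epsilon+m\log n)$ entries and comes within $\epsilon b^2mn$ of the optimal squared Frobenius error. Relative Frobenius error $1+\epsilon$ is reached when $\nu^2\le c\epsilon\|A-A_k\|_F^2/k$. The corresponding result of [12] assumes that $A$ is positive semidefinite and that $\|N\|^2\le\epsilon^4\sigma_{k+1}^2$.

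The distributions of [1, 3, 10, 11] can use fewer entries on favorable inputs, such as numerically sparse matrices. In the worst case, however, no choice of unbiased distribution recovers our rates through (1). Let $A$ be an $n\times n$ matrix with entries $\pm b$, and let $\widehat A$ be any unbiased estimate with $pn^2$ non-zero entries in expectation. An entry that is non-zero with probability $p_{ij}$ has variance at least $b^2(1/p_{ij}-1)$. By convexity,

$$\mathbb E\|N\|^2\ge\frac1n\,\mathbb E\|N\|_F^2\ge(1-p)\nu^2.$$

On these inputs the root mean square of $\|N\|$ remains of order $\nu$, and the gain has to come from the perturbation bound.

Our results have two limitations. First, the failure probability $e^{-u}\ge1/n$ is larger than the one in [2], although the first-order bounds proved there continue to hold for the same sample. Second, the constants in Theorem 2 are optimal over all shapes $m\le n$, with square matrices as the extremal examples. We have not determined the best constants for a prescribed ratio $m/n<1$.

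## References

[1] D. Achlioptas, Z. Karnin and E. Liberty, *Near-optimal entrywise sampling for data matrices*, NIPS 2013.

[2] D. Achlioptas and F. McSherry, *Fast computation of low-rank matrix approximations*, J. ACM **54** (2007).

[3] S. Arora, E. Hazan and S. Kale, *A fast random sampling algorithm for sparsifying matrices*, APPROX–RANDOM 2006.

[4] J. Baik, G. Ben Arous and S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab. **33** (2005).

[5] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math. **234** (2023).

[6] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel, *Matrix concentration inequalities and free probability II. Two-sided bounds and applications*, arXiv:2406.11453.

[7] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab. **44** (2016).

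[8] F. Benaych-Georges and R. R. Nadakuditi, *The singular values and vectors of low rank perturbations of large rectangular random matrices*, J. Multivariate Anal. **111** (2012).

[9] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal. **34** (2024); arXiv:2201.05142.

[10] V. Braverman, R. Krauthgamer, A. Krishnan and S. Sapir, *Near-optimal entrywise sampling of numerically sparse matrices*, COLT 2021.

[11] P. Drineas and A. Zouzias, *A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality*, Inform. Process. Lett. **111** (2011).

[12] S. S. Du, Y. Wang and A. Singh, *On the power of truncated SVD for general high-rank matrix estimation problems*, NIPS 2017.

[13] M. Gavish and D. L. Donoho, *Optimal shrinkage of singular values*, IEEE Trans. Inform. Theory **63** (2017).

[14] U. Haagerup and S. Thorbjørnsen, *A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group*, Ann. of Math. **162** (2005).

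[15] J. Huang, *Mesoscopic perturbations of large random matrices*, Random Matrices Theory Appl. **7** (2018).

[16] V. Koltchinskii, K. Lounici and A. B. Tsybakov, *Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion*, Ann. Statist. **39** (2011).

[17] S. O'Rourke, V. Vu and K. Wang, *Random perturbation of low rank matrices: improving classical bounds*, Linear Algebra Appl. **540** (2018).

[18] P. Tran, N. K. Vishnoi and V. H. Vu, *Spectral perturbation bounds for low-rank approximation with applications to privacy*, arXiv:2510.25670.
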